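# An inverse mapping theorem for inner prederivatives under an integrability condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geoffroy and Marcelin proved that if $H$ is an inner prederivative of a metrically regular mapping $F$, and $H^{-1}$ has finite outer norm, then $H^{-1}$ is an inner prederivative of $F^{-1}$. For mappings with closed graph from a Banach space to $\mathbb R^m$, we replace metric regularity by a strictly weaker first order condition. It holds when $F$ has, at every nearby point $(x,y)$ of its graph, a surjective inner prederivative whose inverse has finite norm, and these norms are dominated by a function of $y$ in the Lorentz space $L^{m,1}$. The inversion rule is then valid over an explicit set of values $y$ of full measure. The Lorentz condition is sharp, and for $m\ge2$ contingent derivatives cannot take the place of inner prederivatives. For a separable Banach range space, we show that finiteness of the norms everywhere, together with a uniform bound off a Gauss null set of values, implies metric regularity.

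**Mathematics Subject Classification.** 49J52, 49J53, 46E30.

**Keywords and phrases.** Inner prederivative, inverse mapping theorem, metric regularity, Lorentz space, Baire category.

## 1. Introduction

Prederivatives were introduced by Ioffe [11] as positively homogeneous approximations of nonsmooth functions. Geoffroy and Marcelin [9] defined inner prederivatives of set-valued mappings and proved an inverse mapping theorem for them (recalled as Thm. 3.1). Their theorem assumes metric regularity, that is, a Lipschitz property of the inverse which is to be differentiated. The usual criteria for this property [1, 6, 8] require the inverses of the derivatives to be uniformly bounded around the reference point.

We prove an inverse mapping theorem in which these inverses may be unbounded in every neighborhood of the point (see Thm. 3.6 and Cor. 3.7). It concerns mappings with closed graph from a Banach space to $\mathbb R^m$. A pointwise first order rate is required to be finite on the graph and dominated by a function of the value in $L^{m,1}$. No openness or continuity of the inverse is assumed. The conclusion holds over almost every value, and over every value when the dominating function is bounded, which covers the metrically regular case. We also show that the integrability condition cannot be weakened (see Thm. 4.1), and that for $m\ge2$ the corresponding statement for contingent derivatives is false (see Thm. 4.3).

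In what follows, $X$ and $Y$ are Banach spaces and $X\times Y$ carries the maximum norm. We write $\mathbb B_r(a)$ for a closed ball, $\mathbb B_Y$ for the closed unit ball of $Y$, and we set $d(a,\emptyset)=\infty$. The space $\mathbb R^m$ is Euclidean, $|A|$ denotes Lebesgue measure, and $\omega_m=|\mathbb B_{\mathbb R^m}|$. A mapping $H:X\rightrightarrows Y$ is positively homogeneous if its graph is a cone containing the origin. Its outer and inner norms are
$$\|H\|^+=\sup_{\|u\|\le1}\ \sup_{v\in H(u)}\|v\|,\qquad \|H\|^-=\sup_{\|u\|\le1}d(0,H(u)).$$
If $H$ is surjective, that is, $H(X)=Y$, then $\|H^{-1}\|^-\le\|H^{-1}\|^+$. A mapping $F$ is *metrically regular* at $(\bar x,\bar y)\in\operatorname{gph}F$ with constant $K$ if
$$d(x,F^{-1}(y))\le K\,d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).\tag{1.1}$$

**Definition 1.1** (Inner prederivative [9]). A positively homogeneous mapping $H$ is an inner prederivative of $F:X\rightrightarrows Y$ at $(x,y)\in\operatorname{gph}F$ if, for every $\delta>0$ and all sufficiently small $u$,
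$$y+H(u)\subset F(x+u)+\delta\|u\|\mathbb B_Y.$$

Our assumptions will be expressed through the following number.

**Definition 1.2** (Rate). For $(x,y)\in\operatorname{gph}F$, let $\operatorname{rate}F(x,y)\in[0,\infty]$ be the infimum of all $k>0$ such that
$$d\big(y+v,\,F(\mathbb B_{k\|v\|}(x))\big)=o(\|v\|)\quad\text{as }v\to0.$$

**Lemma 1.3.**

(i) *If $H$ is an inner prederivative of $F$ at $(x,y)$, then $\operatorname{rate}F(x,y)\le\|H^{-1}\|^-$.*

(ii) *If (1.1) holds, then $\operatorname{rate}F\le K$ at all points of $\operatorname{gph}F$ near $(\bar x,\bar y)$.*

*Proof.* (i) Let $k>\|H^{-1}\|^-$. For each $v$ there is $u\in H^{-1}(v)$ with $\|u\|\le k\|v\|$. Given $\delta>0$, we have $d(y+v,F(x+u))\le\delta k\|v\|$ when $v$ is small.

(ii) At such a point, $d(x,F^{-1}(y+v))\le K\|v\|$ for small $v$. Hence $y+v\in F(\mathbb B_{k\|v\|}(x))$ for every $k>K$. □

A finite rate provides only approximate solutions of $y+v\in F(x')$. If one tries to follow a segment in $Y$ by such steps, each step may leave the segment and land on the null set where an integrable bound says nothing. Section 2 overcomes this difficulty by a category argument. The inverse mapping theorem is proved in Section 3, and Section 4 shows that its assumptions are sharp. Section 5 compares it with earlier results.

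## 2. Lifting of segments

The standing assumption of this section is the following.

**(A)** *The mapping $F:X\rightrightarrows Y$ has closed graph, $W\subset X\times Y$ is open, $\kappa:Y\to[0,\infty]$ is a Borel function, and every $(x,y)\in G:=\operatorname{gph}F\cap W$ satisfies*
$$\operatorname{rate}F(x,y)<\infty\quad\text{and}\quad\operatorname{rate}F(x,y)\le\kappa(y).$$

Segments $[a,b]\subset Y$ are oriented and nondegenerate. For such a segment we put
$$T=\|b-a\|,\qquad y_t=a+\frac tT(b-a),\qquad\int_{[a,b]}\kappa=\int_0^T\kappa(y_t)\,dt.$$
Suppose that this integral is finite and let $\varepsilon>0$. By the Vitali–Carathéodory theorem [16], $t\mapsto\kappa(y_t)$ has lower semicontinuous majorants with integrals arbitrarily close to its own. Adding a small positive constant to one of them, we obtain a lower semicontinuous $\hat\kappa:[0,T]\to(0,\infty]$ such that
$$\int_0^T\hat\kappa<\int_{[a,b]}\kappa+\varepsilon,\qquad\operatorname{rate}F(x,y_t)<\hat\kappa(t)\ \text{ whenever }(x,y_t)\in G.\tag{2.1}$$

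We begin with a form of the Bishop–Phelps ordering argument (see [4]).

**Lemma 2.1** (Continuation). *Let $a\in F(x)$ and let $\gamma:[0,T]\to\mathbb R$ be nondecreasing with $\gamma(0)=0$. There are $t\in[0,T]$ and $\hat x\in F^{-1}(y_t)$ such that $\|\hat x-x\|\le\gamma(t)$ and*
$$\|x'-\hat x\|>\gamma(t+\tau)-\gamma(t)\quad\text{for all }\tau\in(0,T-t],\ x'\in F^{-1}(y_{t+\tau}).\tag{2.2}$$

*Proof.* Order the pairs $(t,\xi)$ with $y_t\in F(\xi)$ by setting $(t,\xi)\preceq(t',\xi')$ when $t\le t'$ and $\|\xi'-\xi\|\le\gamma(t')-\gamma(t)$. A chain without a largest element contains a cofinal sequence $(t_i,\xi_i)$ with $t_i\uparrow\bar t$. Since $\gamma$ is bounded, $(\xi_i)$ is a Cauchy sequence. Its limit $\bar\xi$ satisfies $y_{\bar t}\in F(\bar\xi)$, and $(\bar t,\bar\xi)$ is an upper bound of the chain. By Zorn's lemma there is a maximal pair $(t,\hat x)\succeq(0,x)$. □

On the real line an approximate step stays on the segment, so this lemma is enough.

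**Lemma 2.2.** *Assume (A) with $Y=\mathbb R$. If $a\in F(x)$, $R>\int_{[a,b]}\kappa$ and $\mathbb B_R(x)\times[a,b]\subset W$, then $b\in F(\mathbb B_R(x))$.*

*Proof.* Choose $\hat\kappa$ as in (2.1) with integral less than $R$, and apply Lemma 2.1 with $\gamma(t)=\int_0^t\hat\kappa$. Suppose that $t<T$, and take $\operatorname{rate}F(\hat x,y_t)<\lambda<\lambda'<\hat\kappa(t)$. For small $s>0$ there is $(x',y_{t+\tau})\in\operatorname{gph}F$ with $\|x'-\hat x\|\le\lambda s$ and $\tau=s+o(s)$. By lower semicontinuity of $\hat\kappa$, we have $\lambda s\le\lambda'\tau\le\gamma(t+\tau)-\gamma(t)$ for small $s$. This contradicts (2.2). □

In a general space $Y$ we use a second Borel function $g:Y\to[0,\infty]$, which measures the cost of reaching a point.

**Definition 2.3** (Admissible segments). A segment $[a,b]$ is admissible if $\int_{[a,b]}\kappa<\infty$, the function $t\mapsto g(y_t)$ is locally integrable on $(0,T)$, and $\liminf_{t\downarrow0}t\,g(y_t)=0$.

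The last condition is automatic when $g(y_t)$ is integrable near $0$. Therefore every subsegment of an admissible segment, with the same orientation, is admissible. We shall assume:

**(J)** *For all $a\ne b$ with $g(b)<\infty$, there is $w\in\mathbb B_{\|a-b\|}(b)$ such that $[a,w]$ and $[w,b]$ are admissible and*
$$\int_{[a,w]}\kappa+\int_{[w,b]}\kappa\le g(b)\|a-b\|.$$

The next proposition is the main step of the paper. Its use of Baire's theorem on the closure of the bad points follows the pattern of Denjoy's totalization (see [16]). The iteration in Step 3 is of Lyusternik–Graves type (see [7]).

**Proposition 2.4** (Lifting). *Assume (A) and (J). Let $[a,b]$ be admissible, $a\in F(x)$, $R>\int_{[a,b]}\kappa$ and $\mathbb B_R(x)\times[a,b]\subset W$. Then $b\in F(\mathbb B_R(x))$.*

*Proof.* Call $(x,a)\in G$ *good* if there is $\beta>0$ such that
$$d(x,F^{-1}(b))\le\int_{[a,b]}\kappa$$
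for every admissible segment $[a,b]$ with $\|b-a\|+\int_{[a,b]}\kappa<\beta$. Let $P$ be the closure in $G$ of the set of points that are not good.

*Step 1. Under the hypotheses of the proposition, there is $(\hat x,\hat y)\in G$ in $\mathbb B_R(x)\times[a,b]$ such that $\hat y=b$ or $(\hat x,\hat y)\in P$.*

Apply Lemma 2.1 with $\gamma(t)=\int_0^t(\kappa(y_s)+\varepsilon)\,ds$, where $\varepsilon>0$ is such that $\gamma(T)\le R$. Suppose that $t<T$ and $(\hat x,y_t)\notin P$. This point is good and the segments $[y_t,y_{t+\tau}]$ are admissible. Hence $d(\hat x,F^{-1}(y_{t+\tau}))<\gamma(t+\tau)-\gamma(t)$ for small $\tau>0$, contrary to (2.2).

It remains to prove that $P$ is empty. Assume that it is not.

*Step 2. A uniform estimate on a portion of $P$.*

For an integer $k\ge1$, let $P_k$ be the set of $(x,y)\in P$ such that
$$d\big(y+v,F(\mathbb B_{k\|v\|}(x))\big)\le\|v\|/4\quad\text{whenever }\|v\|\le1/k.$$
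The rate is finite on $G$, so these sets cover $P$. As a locally closed subset of $X\times Y$, the set $P$ is a Baire space. Hence there are $k$, $p\in P$ and $\alpha\in(0,1/k]$ such that, with $D_r:=\mathbb B_r(p)$,
$$D_{4\alpha}\subset W,\qquad P\cap D_{4\alpha}\subset\operatorname{cl}P_k.$$
Let $(x,y)\in P\cap D_{4\alpha}$ and $0<\|z-y\|\le\alpha$. Apply the definition of $P_k$, with $v=z-y$, at a point of $P_k$ within $\|v\|/8$ of $(x,y)$. This gives $(x',y')\in\operatorname{gph}F$ with
$$\|x'-x\|\le2k\|z-y\|,\qquad\|y'-z\|\le\tfrac12\|z-y\|.\tag{2.3}$$

*Step 3. Put $h=2(g+2k+1)$. If $(x,y)\in G\cap D_{3\alpha}$, $g(z)<\infty$ and $h(z)\|z-y\|\le\alpha$, then*
$$z\in F\big(\mathbb B_{h(z)\|z-y\|}(x)\big).\tag{2.4}$$

Let $\rho=\|z-y\|$. Since $h\ge2$, the set $\mathbb B_{h(z)\rho}(x)\times\mathbb B_\rho(z)$ lies in $D_{4\alpha}$. The whole construction takes place in this set. Starting from $(x_0,z_0)=(x,y)$, we find $(x_i,z_i)\in\operatorname{gph}F$ such that
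$$\rho_i:=\|z_i-z\|\le2^{-i}\rho,\qquad\|x_{i+1}-x_i\|\le\tfrac12h(z)\rho_i.$$

If $z_i=z$, keep the same point. Otherwise choose $w$ by (J) for the pair $z_i,z$. Apply Step 1 to $[z_i,w]$ and then, if $w$ is reached, to $[w,z]$, with two radii of sum $(g(z)+1)\rho_i$. We obtain $(\hat x,\hat y)\in G$ with
$$\|\hat x-x_i\|\le(g(z)+1)\rho_i,\qquad\|\hat y-z\|\le\rho_i,$$
and either $\hat y=z$ or $(\hat x,\hat y)\in P$. If $\hat y=z$, this is the next point. If not, the next point is obtained from $(\hat x,\hat y)$ by (2.3).

The sequence $(x_i)$ converges in $\mathbb B_{h(z)\rho}(x)$ and $z_i\to z$. Closedness of the graph gives (2.4).

*Step 4. Every $(x,a)\in G\cap D_\alpha$ is good, with $\beta=\alpha$.*

Let $[a,b]$ be admissible and let $\varepsilon>0$ satisfy $T+\int_{[a,b]}\kappa+4\varepsilon<\alpha$. Put
$$N=\Big\{t\in(0,T):\ \liminf_{\tau\downarrow0}h(y_{t+\tau})=\infty\Big\}.$$
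A point $t\in N$ with $h(y_t)\le j$ is isolated from the right in $\{s:h(y_s)\le j\}$, and there are only countably many such points. Since $h(y_t)$ is finite almost everywhere, $N$ is null. By local integrability there is an open set $O$ with $N\subset O\subset(0,T)$ and $\int_Oh(y_s)\,ds<\varepsilon$.

With $\hat\kappa$ as in (2.1), define $\gamma(0)=0$ and
$$\gamma(t)=\varepsilon+\int_0^t\hat\kappa+2\int_{O\cap(0,t)}h(y_s)\,ds\qquad(0<t\le T).$$
Then $\gamma(T)\le\int_{[a,b]}\kappa+4\varepsilon$. Let $t$ and $\hat x$ be given by Lemma 2.1, so that $(\hat x,y_t)\in D_{2\alpha}$. We show that $t<T$ is impossible.

(a) Suppose that $t=0$. By admissibility, $\tau h(y_\tau)\le\varepsilon$ for some $\tau\in(0,T]$. Then (2.4) contradicts (2.2).

(b) Suppose that $t\in O$, and put $I(\tau)=\int_t^{t+\tau}h(y_s)\,ds$. There are arbitrarily small $\tau>0$ with $\tau h(y_{t+\tau})\le2I(\tau)$. Indeed, otherwise $I(\tau)/\tau^2$ would be nondecreasing, hence bounded, on some interval $(0,\tau_0]$, whereas $I(\tau)\ge\tau$. Take such a $\tau$ with $[t,t+\tau]\subset O$. Then
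$$\tau h(y_{t+\tau})\le\gamma(t+\tau)-\gamma(t)<\alpha,$$
and (2.4) again contradicts (2.2).

(c) Suppose that $t\in(0,T)\setminus O$. There are $\tau_i\downarrow0$ for which $h(y_{t+\tau_i})$ is bounded. Take $\operatorname{rate}F(\hat x,y_t)<\lambda<\lambda'<\hat\kappa(t)$. There are $(x_i,z_i)\in\operatorname{gph}F$ with
$$\|x_i-\hat x\|\le\lambda\tau_i,\qquad\|z_i-y_{t+\tau_i}\|=o(\tau_i).$$
For large $i$, Step 3 applies at $(x_i,z_i)$ and gives $x_i'\in F^{-1}(y_{t+\tau_i})$ with $\|x_i'-x_i\|=o(\tau_i)$. Hence, for large $i$,
$$\|x_i'-\hat x\|\le\lambda'\tau_i\le\gamma(t+\tau_i)-\gamma(t),$$
contrary to (2.2).

Thus $t=T$, and letting $\varepsilon\downarrow0$ proves Step 4. So all points of $G$ near $p$ are good, which contradicts $p\in P$. Therefore $P=\emptyset$, and Step 1 completes the proof. □

Here is a first consequence. A Borel subset of a separable Banach space is *Gauss null* if it is null for every nondegenerate Gaussian measure. Such measures exist and have full support, and their class is invariant under translations and dilations (see [3], Chap. 6). In $\mathbb R^m$, Gauss null means Lebesgue null.

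**Corollary 2.5** (A criterion for metric regularity). *Let $Y$ be separable, $N\subset Y$ Gauss null, $W\subset X\times Y$ open and $K\ge0$, and let $F:X\rightrightarrows Y$ have closed graph. Suppose that on $\operatorname{gph}F\cap W$ the number $\operatorname{rate}F(x,y)$ is always finite, and is at most $K$ when $y\notin N$. Then $F$ is metrically regular at every point of $\operatorname{gph}F\cap W$, with any constant greater than $K$.*

*Proof.* Put $\kappa=K$ off $N$, $\kappa=\infty$ on $N$, and $g\equiv2K$. A segment is then admissible exactly when it meets $N$ in a set of length zero.

Fix $a\ne b$ and a nondegenerate Gaussian measure. For each $s\in(0,1)$, the set $\{w:a+s(w-a)\in N\}$ is null, and likewise with $b$ in place of $a$. By Fubini's theorem, $[a,w]$ and $[w,b]$ are admissible for almost every $w$. In particular, $w$ can be taken arbitrarily close to $(a+b)/2$, which proves (J).

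Let $K'>K$. Applying Proposition 2.4 to two such segments, we get $\mathbb B_\rho(y)\subset F(\mathbb B_{K'\rho}(x))$ whenever $y\in F(x)$ and $\mathbb B_{K'\rho}(x)\times\mathbb B_\rho(y)\subset W$. This is linear openness around each point of $\operatorname{gph}F\cap W$. It implies metric regularity with any constant greater than $K'$ (see [5, 7]). □

## 3. Inverse mapping theorem

The result to be extended is the following.

**Theorem 3.1** (Geoffroy, Marcelin [9], Thm. 2.5). *Let $F:X\rightrightarrows Y$ be metrically regular at $(\bar x,\bar y)$, and let $H$ be an inner prederivative of $F$ there with $\|H^{-1}\|^+<\infty$. Then $H^{-1}$ is an inner prederivative of $F^{-1}$ at $(\bar y,\bar x)$.*

We first describe the functions that will replace the constant of metric regularity. For a Borel function $\kappa:\mathbb R^m\to[0,\infty]$, a Borel set $A$ and $\sigma\ge0$, put
$$\Lambda_\sigma(A)=\int_\sigma^\infty|\{y\in A:\kappa(y)>s\}|^{1/m}\,ds,\qquad\Lambda=\Lambda_0,\qquad c_m=2^{m+1}\omega_m^{-1/m}.$$
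The function $\kappa$ belongs to the Lorentz space $L^{m,1}$ when $\Lambda(\mathbb R^m)<\infty$. We have $L^{1,1}=L^1$, and $L^{m,1}$ contains the functions with bounded support in $L^p$ for every $p>m$.

**Definition 3.2** (Moderate points). A point $\bar y\in\mathbb R^m$ is moderate for $\kappa$ if
$$\lim_{\sigma\to\infty}\ \limsup_{r\downarrow0}\frac{\Lambda_\sigma(\mathbb B_r(\bar y))}{r}=0.$$

The next two lemmas use standard arguments from the theory of functions with gradient in $L^{m,1}$, due to Stein [18] and to Kauhanen, Koskela and Malý [12]. From now on,
$$g(y)=c_m\sup_{r>0}\frac{\Lambda(\mathbb B_r(y))}{r}.$$
For $\kappa\in L^{m,1}$ this is a supremum of continuous functions, hence a Borel function.

**Lemma 3.3.** *Let $\kappa\in L^{m,1}$.*

(i) *Almost every point is moderate.*

(ii) *If $\limsup_{r\downarrow0}r^{-m}\int_{\mathbb B_r(\bar y)}\kappa^p<\infty$ for some $p>m$, then $\bar y$ is moderate.*

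(iii) *We have $\lambda^m|\{g>\lambda\}|\to0$ as $\lambda\to\infty$.*

*Proof.* Let $E_s=\{\kappa>s\}$ and $L=1+\Lambda(\mathbb R^m)$. Put
$$f_\sigma(y)=\int_{\{s>\sigma:\,|E_s|>0\}}|E_s|^{\frac1m-1}\mathbf 1_{E_s}(y)\,ds.$$
Then $\int f_\sigma=\Lambda_\sigma(\mathbb R^m)<\infty$. When $|E_s|>0$,
$$|E_s\cap A|^{\frac1m}=\big(|E_s|^{\frac1m}\big)^{1-\frac1m}\big(|E_s|^{\frac1m-1}|E_s\cap A|\big)^{\frac1m}.$$
Hölder's inequality therefore gives
$$\Lambda_\sigma(A)^m\le L^{m-1}\int_Af_\sigma.\tag{3.1}$$

(i) Almost every $\bar y$ satisfies $\kappa(\bar y)<\infty$ and is a Lebesgue point of $f_\sigma$ for all integers $\sigma\ge0$. If such a $\sigma$ exceeds $\kappa(\bar y)$, then $f_\sigma(\bar y)=0$, and (3.1) gives $\Lambda_\sigma(\mathbb B_r(\bar y))=o(r)$.

(ii) For small $r$, Chebyshev's inequality gives $|E_s\cap\mathbb B_r(\bar y)|^{1/m}\le Crs^{-p/m}$. The function $s^{-p/m}$ is integrable at infinity.

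(iii) By (3.1), $g^m$ is at most a constant times the Hardy–Littlewood maximal function $Mf_0$. The claim follows from the maximal inequality $\lambda|\{Mf_0>\lambda\}|\le C\int_{\{f_0>\lambda/2\}}f_0$ (see [17], Chap. I). □

**Lemma 3.4.** *Let $m\ge2$ and $\kappa\in L^{m,1}$. Let $D$ be the closed ball with diameter $[a,b]$. There is $w\in D$ such that $[a,w]$ and $[w,b]$ are admissible and*
$$\int_{[a,w]}\kappa+\int_{[w,b]}\kappa\le c_m\Lambda(D).\tag{3.2}$$
*In particular, (J) holds.*

*Proof.* For a Borel set $E\subset D$ and a unit vector $\theta$, let $l(\theta)$ be the length of $\{t\ge0:a+t\theta\in E\}$. Write $\langle\cdot\rangle$ for the mean over the unit sphere. Polar coordinates and Jensen's inequality give
$$|E|\ge\omega_m\langle l^m\rangle\ge\omega_m\langle l\rangle^m.$$
The ball $D$ occupies the fraction $2^{-m}$ of $\mathbb B_{\|a-b\|}(a)$. So the mean over $w\in D$ of the length of $E\cap[a,w]$ is at most $2^m\omega_m^{-1/m}|E|^{1/m}$. The same holds with $b$ in place of $a$. Take $E=\{\kappa>s\}\cap D$ and integrate in $s$. The mean of the left side of (3.2) is then at most $c_m\Lambda(D)$, so (3.2) holds for a set of $w\in D$ of positive measure.

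It remains to check that the two conditions on $g$ in Definition 2.3 hold for almost every $w$. Since $m\ge2$, Lemma 3.3(iii) shows that $g$ is locally integrable. Hence it is locally integrable on almost every open ray issuing from $a$, and on almost every open ray issuing from $b$. This gives both conditions for $[w,b]$, and the first one for $[a,w]$.

Suppose that $\liminf_{t\downarrow0}t\,g(a+t\theta)>0$ for a non-null set of directions. Then, for some $\delta>0$, we have $t\,g(a+t\theta)>\delta$ for all $t\in(0,\delta)$ and all $\theta$ in a non-null set. Consequently $|\{g>\delta/\rho\}|\ge c\rho^m$ for all $\rho\in(0,\delta)$, with $c>0$. This contradicts Lemma 3.3(iii).

Finally, $D\subset\mathbb B_{\|a-b\|}(b)$, so $c_m\Lambda(D)\le g(b)\|a-b\|$. □

The last lemma is elementary. It isolates the part of metric regularity that is used in Theorem 3.1, and in the related results of Rockafellar [14]. We say that a positively homogeneous mapping $H$ is *tangent* to $F$ at $(\bar x,\bar y)$ if
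$$d\big((\bar x+u,\bar y+v),\operatorname{gph}F\big)=o(\|(u,v)\|)\quad\text{as }(u,v)\to0\text{ in }\operatorname{gph}H.$$
Every inner prederivative is tangent.

**Lemma 3.5.** *Let $F:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{gph}F$. Suppose that for every $\varepsilon>0$ there is $\eta>0$ such that, for all small $r>0$,*
$$\mathbb B_{\eta r}(y)\subset F(\mathbb B_{\varepsilon r}(x))\quad\text{whenever }(x,y)\in\operatorname{gph}F\cap\mathbb B_r(\bar x,\bar y).\tag{3.3}$$
*Then every $H$ tangent to $F$ at $(\bar x,\bar y)$ satisfies*
$$d\big(\bar x+u,F^{-1}(\bar y+v)\big)=o(\|(u,v)\|)\quad\text{as }(u,v)\to0\text{ in }\operatorname{gph}H.\tag{3.4}$$
*Moreover, for a positively homogeneous $H$ with $\|H^{-1}\|^+<\infty$, the mapping $H^{-1}$ is an inner prederivative of $F^{-1}$ at $(\bar y,\bar x)$ if and only if $H$ is tangent to $F$ at $(\bar x,\bar y)$.*

*Proof.* Fix $\varepsilon>0$ and the corresponding $\eta$. For a small nonzero $(u,v)\in\operatorname{gph}H$, put $r=2\|(u,v)\|$. Choose $(x,y)\in\operatorname{gph}F$ within $\min\{\varepsilon,\eta,1/2\}\,r$ of $(\bar x+u,\bar y+v)$. By (3.3), $\bar y+v\in F(\mathbb B_{\varepsilon r}(x))$. The distance in (3.4) is therefore at most $2\varepsilon r$, which proves (3.4).

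If $\|H^{-1}\|^+<\infty$, then $\|u\|\le\|H^{-1}\|^+\|v\|$ on $\operatorname{gph}H$. In this case (3.4) says exactly that $H^{-1}$ is an inner prederivative of $F^{-1}$. Conversely, (3.4) implies tangency. □

Metric regularity with constant $K$ gives (3.3) with $\eta=\varepsilon/(K+1)$, so Lemma 3.5 contains Theorem 3.1. We can now prove the main result.

**Theorem 3.6** (Inverse mapping theorem). *Let $F:X\rightrightarrows\mathbb R^m$ have closed graph, let $W\subset X\times\mathbb R^m$ be open, and let $\kappa:\mathbb R^m\to[0,\infty]$ be a Borel function in $L^{m,1}$. Assume that*
$$\operatorname{rate}F(x,y)<\infty\quad\text{and}\quad\operatorname{rate}F(x,y)\le\kappa(y)\qquad\text{for all }(x,y)\in\operatorname{gph}F\cap W.$$

(i) *If $y\in F(x)$, $\rho>0$, $R>c_m\Lambda(\mathbb B_\rho(y))$ and $\mathbb B_R(x)\times\mathbb B_\rho(y)\subset W$, then*
$$\mathbb B_\rho(y)\subset F(\mathbb B_R(x)).$$
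*In particular, for $(x,y)\in\operatorname{gph}F\cap W$, the image of every neighborhood of $x$ is a neighborhood of $y$.*

(ii) *Let $\bar y$ be moderate for $\kappa$, as is almost every point of $\mathbb R^m$. Let $\bar x$ be any point with $(\bar x,\bar y)\in\operatorname{gph}F\cap W$. Let $H$ be an inner prederivative of $F$ at $(\bar x,\bar y)$, or merely tangent to $F$ there. Then (3.4) holds. If $\|H^{-1}\|^+<\infty$, then $H^{-1}$ is an inner prederivative of $F^{-1}$ at $(\bar y,\bar x)$.*

*Proof.* (i) Let $b\in\mathbb B_\rho(y)$, $b\ne y$. If $m=1$, then $\int_{[y,b]}\kappa\le\Lambda(\mathbb B_\rho(y))<R$, and Lemma 2.2 applies.

If $m\ge2$, the ball with diameter $[y,b]$ lies in $\mathbb B_\rho(y)$. Lemma 3.4 gives (J), together with admissible segments $[y,w]$ and $[w,b]$ in this ball whose integrals have sum less than $R$. Apply Proposition 2.4 to them in turn, with two radii of sum $R$.

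The last assertion follows because $\Lambda(\mathbb B_\rho(y))\to0$ as $\rho\downarrow0$, by (3.1).

(ii) Fix $\varepsilon>0$. Choose $\sigma>0$ such that $c_m\Lambda_\sigma(\mathbb B_{2r}(\bar y))<\varepsilon r/2$ for all small $r$. Then choose $\eta\in(0,1)$ with $c_m\sigma\omega_m^{1/m}\eta<\varepsilon/2$. For small $r$ and $(x,y)\in\operatorname{gph}F\cap\mathbb B_r(\bar x,\bar y)$, we have $\mathbb B_{\varepsilon r}(x)\times\mathbb B_{\eta r}(y)\subset W$ and
$$c_m\Lambda(\mathbb B_{\eta r}(y))\le c_m\sigma\omega_m^{1/m}\eta r+c_m\Lambda_\sigma(\mathbb B_{2r}(\bar y))<\varepsilon r.$$
Thus (i) gives (3.3), and Lemma 3.5 concludes the proof. □

If $F$ is metrically regular, take $W$ small and bounded, and take $\kappa$ constant on its projection to $\mathbb R^m$ and zero elsewhere. Every point is then moderate. Hence, for mappings into $\mathbb R^m$ with closed graph, Theorem 3.6 contains Theorem 3.1. Example 5.1 shows that it is strictly more general. It also gives a statement whose hypotheses involve prederivatives only.

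**Corollary 3.7.** *Let $F:X\rightrightarrows\mathbb R^m$ have closed graph and let $W$ be open. Suppose that at every $(x,y)\in\operatorname{gph}F\cap W$ the mapping $F$ has a surjective inner prederivative $H_{x,y}$ with $\|H_{x,y}^{-1}\|^+<\infty$. Suppose also that $\|H_{x,y}^{-1}\|^+\le\kappa(y)$ whenever $y$ lies outside a fixed null set, where $\kappa\in L^{m,1}$. Then, for almost every $y$ and every $x$ with $(x,y)\in\operatorname{gph}F\cap W$, the mapping $H_{x,y}^{-1}$ is an inner prederivative of $F^{-1}$ at $(y,x)$.*

*Proof.* Set $\kappa=\infty$ on a Borel null set containing the exceptional values. Then apply Lemma 1.3(i) and Theorem 3.6. □

## 4. Sharpness of the assumptions

The rate must be finite at every point, as a mapping whose graph is a single point shows. We now examine the other assumptions.

For $k>0$ define $H_k:\mathbb R\rightrightarrows\mathbb R^m$ by $H_k(u)=\{v:k\|v\|=u\}$. This mapping is surjective and $\|H_k^{-1}\|^+=k$. It is an inner prederivative of $F:\mathbb R\rightrightarrows\mathbb R^m$ at $(x,y)$ if and only if
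$$d\big(y+v,F(x+k\|v\|)\big)=o(\|v\|).\tag{4.1}$$

The first result shows that no weaker restriction on the distribution of the large values of $\kappa$ is sufficient. The use of tall, thin bumps for this purpose is familiar from the theory of Sobolev functions; compare [12] and [19], Theorem 1.4.

**Theorem 4.1** (Sharpness of the Lorentz condition). *Let $\mu:(0,\infty)\to(0,\infty)$ be nonincreasing with $\int_1^\infty\mu^{1/m}=\infty$. Let $C\subset\mathbb R^m$ be nonempty, compact and nowhere dense, possibly of positive measure. There are $F:\mathbb R\rightrightarrows\mathbb R^m$ with closed graph and a Borel function $\kappa:\mathbb R^m\to[1,\infty)$ such that:*

(i) *$|\{\kappa>s\}|\le\mu(s)$ for all $s\ge1$;*

(ii) *$H_{\kappa(y)}$ is an inner prederivative of $F$ at every $(x,y)\in\operatorname{gph}F$;*

(iii) *every $y\in C$ belongs to $F(0)$, but $F((-1,1))$ is not a neighborhood of $y$, and $H_{\kappa(y)}^{-1}$ is not an inner prederivative of $F^{-1}$ at $(y,0)$.*

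*Proof.* Choose a bounded sequence of distinct points $a_i\notin C$, $i\ge1$, whose set of accumulation points is $C$. Choose $r_i\in(0,1]$ such that the balls $\mathbb B_{r_i}(a_i)$ are pairwise disjoint and miss $C$. Put $\rho_i=r_i/(i+1)$ and
$$R_i(s)=\min\Big\{\rho_i,\ \big(2^{-i}\mu(2s)/\omega_m\big)^{1/m}\Big\}.$$
The function $R_i$ is nonincreasing and has infinite integral, so $\int_0^{T_i}R_i=1$ for some $T_i$. Define
$$\psi_i(y)=\int_0^{T_i}\big(R_i(s)-\|y-a_i\|\big)_+\,ds,\qquad\lambda_i(y)=\big|\{s\in(0,T_i):R_i(s)\ge\|y-a_i\|\}\big|.$$
Then $\psi_i$ is continuous, $\psi_i(a_i)=1$, and $\psi_i(y)=0$ for $\|y-a_i\|\ge\rho_i$. By dominated convergence,
$$\limsup_{v\to0}\frac{|\psi_i(y+v)-\psi_i(y)|}{\|v\|}\le\lambda_i(y).\tag{4.2}$$
Set
$$\varphi=\sum_i\psi_i,\qquad\kappa=\max\Big\{1,\,2\sum_i\lambda_i\Big\},\qquad F(x)=\{y:\varphi(y)\le x\}.$$
The graph of $F$ is closed because $\varphi$ is lower semicontinuous.

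(i) If $\kappa(y)>s\ge1$, then $\lambda_i(y)>s/2$ for some $i$, and so $\|y-a_i\|\le R_i(s/2)$. These balls have total measure at most $\mu(s)$.

(ii) Suppose that $y$ is interior to some $\mathbb B_{r_i}(a_i)$. Since $\kappa(y)>\lambda_i(y)$, (4.2) gives $y+v\in F(x+\kappa(y)\|v\|)$ for small $v$.

Now let $y$ be interior to none of these balls. If $\varphi(y+v)>0$, then $y+v\in\mathbb B_{\rho_i}(a_i)$ for some $i$. Hence $\|v\|\ge i\rho_i$ and
$$d(y+v,F(0))\le\rho_i\le\|v\|/i.$$
The index $i$ tends to infinity as $v\to0$. Since $x\ge0$, (4.1) follows.

(iii) We have $\varphi=0$ on $C$, while $F^{-1}(a_i)=[1,\infty)$. Both claims follow on taking $v=a_i-y$ along a subsequence with $a_i\to y$. □

**Remark 4.2.** For $m\ge2$, the choice $\mu(s)=(s\log(2+s))^{-m}$ shows that $L^m$ cannot replace $L^{m,1}$.

The exceptional set of values in Corollary 3.7 cannot be removed either. Take a unit vector $e$ and repeat the construction with $a_i=4^{-i}e$, $r_i=4^{-i}/2$ and
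$$\psi_i(y)=(i+1)^2(\rho_i-\|y-a_i\|)_+,\qquad\lambda_i=(i+1)^2\mathbf 1_{\mathbb B_{\rho_i}(a_i)}.$$
Property (ii) still holds, and $\kappa$ is locally in $L^p$ for every finite $p$. But $\varphi(a_i)/\|a_i\|\to\infty$, so the inversion rule fails at $(0,0)$.

The contingent derivative $DF(x,y)$ is the mapping whose graph consists of the limits of $((x_i,y_i)-(x,y))/t_i$, with $(x_i,y_i)\in\operatorname{gph}F$ and $t_i\downarrow0$. By Aubin's criterion [1, 6], a mapping with closed graph is metrically regular if $\|DF(x,y)^{-1}\|^-$ is bounded uniformly over all nearby points of the graph. One might therefore expect this number to be able to replace the rate in Theorem 3.6 and Corollary 2.5. For $m\ge2$ it cannot, even when $\kappa=0$ almost everywhere.

**Theorem 4.3** (Contingent derivatives do not suffice). *For $m\ge2$ there is $F:\mathbb R\rightrightarrows\mathbb R^m$ with nonempty closed graph such that $\|DF(x,y)^{-1}\|^-<\infty$ at every point of the graph, although $|F(\mathbb R)|=0$. Moreover, at some points of the graph, some $H_k$ is an inner prederivative of $F$ while $H_k^{-1}$ is not an inner prederivative of $F^{-1}$.*

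*Proof.* We construct $F$ for $m=2$. The sets $F(x)$ will increase with $x$, and $x\mapsto F(x)\times\mathbb R^{m-2}$ then settles the general case. Let $(e_n)_{n\ge1}$ be dense in the unit circle, and let $e_n^\perp$ be a unit vector orthogonal to $e_n$.

*Construction.* We build a countable tree. A node $\nu$ of generation $n$ has a center $a_\nu\in\mathbb R^2$, a height $\beta_\nu\ge0$ and a slope $K_\nu\ge1$. It determines the line $L_\nu=a_\nu+\mathbb Re_n$, the Lipschitz function
$$\Phi_\nu(a_\nu+se_n+te_n^\perp)=\beta_\nu+K_\nu(|s|+n|t|),$$
and the closed sets
$$\Delta_\nu=\{(x,y):x\ge\Phi_\nu(y)\},\qquad\Gamma_\nu=\{(x,y)\in\Delta_\nu:y\in L_\nu\}.$$
Note that
$$x\ge\beta_\nu+K_\nu\|y-a_\nu\|\quad\text{for all }(x,y)\in\Delta_\nu.\tag{4.3}$$

The root has generation $1$, center $0$, height $0$ and slope $1$. The centers of the children of $\nu$ are the points
$$a_\nu+\frac i{j^2}\,e_n\pm\frac1j\,e_n^\perp,\qquad i\in\mathbb Z,\ j\ge1.$$
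They accumulate only on $L_\nu$. A point at distance $t\le1$ from $L_\nu$ is at distance at most $8t^2$ from the set of these centers.

A child with center $a$ receives the height $\Phi_\nu(a)$. To choose the slopes in a generation $n\ge2$, enumerate its nodes. Give the $q$th node a slope larger than both $2^{n+q}$ and the Lipschitz constant of its parent's function. By (4.3), $\Delta_{\nu'}\subset\Delta_\nu$ for every child $\nu'$ of $\nu$.

Let $G_n$ be the union of the sets $\Gamma_\nu$ of generations less than $n$ and the sets $\Delta_\nu$ of generation $n$. The sequence $(G_n)$ decreases. Define $F$ by $\operatorname{gph}F=\bigcap_nG_n$. This graph contains every $\Gamma_\nu$.

*The graph is closed.* Suppose that a closed set $Z_{\nu'}\subset\Delta_{\nu'}$ is given for each child $\nu'$ of $\nu$. Consider points of pairwise distinct sets $Z_{\nu'}$ converging to $(x,y)$. The corresponding slopes tend to infinity, so the centers tend to $y$ by (4.3). Hence $y\in L_\nu$ and $(x,y)\in\Gamma_\nu$. It follows that $\Gamma_\nu\cup\bigcup_{\nu'}Z_{\nu'}$ is a closed subset of $\Delta_\nu$. Applying this from generation $n$ back to the root shows that $G_n$ is closed.

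*The range is null.* Fix $R>0$. For every $n\ge2$, the set $F((-\infty,R])$ is covered by countably many lines and the balls $\mathbb B_{R/K_\nu}(a_\nu)$ of generation $n$. These balls have total area at most $\pi R^24^{-n}$.

*Points of some $\Gamma_\nu$.* Let $(x,y)\in\Gamma_\nu$ and let $k$ be twice the Lipschitz constant of $\Phi_\nu$. For small $v\ne0$, some child of $\nu$ has a center $a$ with $\|a-y-v\|\le9\|v\|^2$. Its height is at most $x+k\|v\|$, so $a\in F(x+k\|v\|)$. By (4.1), $H_k$ is an inner prederivative of $F$ at $(x,y)$. In particular $\operatorname{gph}H_k\subset\operatorname{gph}DF(x,y)$, and $\|DF(x,y)^{-1}\|^-\le k$. Since the range of $F$ has empty interior, $H_k^{-1}$ is not an inner prederivative of $F^{-1}$.

*The remaining points.* Any other $(x,y)\in\operatorname{gph}F$ lies, for each $n\ge2$, in $\Delta_\nu\setminus\Gamma_\nu$ for some $\nu$ of generation $n$. Write $y=a_\nu+se_n+te_n^\perp$ and put $\tau_n=n|t|$. Then $0<\tau_n\le x/K_\nu\le2^{-n}x$. Since
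$$\beta_\nu+K_\nu|s+\tau_n|\le\Phi_\nu(y)\le x,$$
the point $z_n=a_\nu+(s+\tau_n)e_n$ belongs to $F(x)$. Moreover, $\|(z_n-y)/\tau_n-e_n\|=1/n$. Every unit vector is a cluster point of $(e_n)$. Hence $DF(x,y)(0)=\mathbb R^2$ and $\|DF(x,y)^{-1}\|^-=0$. □

## 5. Comparison with other inverse mapping theorems

We first show that Theorem 3.6 can apply where metric regularity fails over a set of values of positive measure.

**Example 5.1.** Take $C$, $a_i$ and $r_i$ as in Theorem 4.1, with $|C|>0$. Put $\rho_i=2^{-i}r_i$, fix a unit vector $e$, and define the continuous map
$$f(y)=y+\sum_ii\,(\rho_i-\|y-a_i\|)_+\,e.$$
Let $F=f^{-1}:\mathbb R^m\rightrightarrows\mathbb R^m$. If $y$ is interior to none of the balls $\mathbb B_{r_i}(a_i)$, then
$$\mathbb B_r(y)\cap\mathbb B_{\rho_i}(a_i)\ne\emptyset\quad\Longrightarrow\quad\rho_i\le2^{1-i}r.\tag{5.1}$$
At such a point $f(y+v)=y+v+o(\|v\|)$. It follows that, for all $y$,
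$$\operatorname{rate}F(f(y),y)\le\kappa(y):=1+\sum_ii\,\mathbf 1_{\mathbb B_{\rho_i}(a_i)}(y).$$
This function is locally in every $L^p$, $p<\infty$. Restrict it to a bounded open set $V\supset C$ and take $W=\mathbb R^m\times V$. By (5.1) and Lemma 3.3(ii), every $\bar y\in C$ is moderate, so Theorem 3.6(ii) applies at $(\bar y,\bar y)$.

The identity $H$ is an inner prederivative of $F$ there. Indeed, $x\in F(x)$ outside the balls $\mathbb B_{\rho_i}(a_i)$. If $x$ lies in one of them, the intermediate value theorem on the chord through $x$ parallel to $e$ gives a point of $F(x)$ in the same ball. By (5.1), $d(x,F(x))=o(\|x-\bar y\|)$. On the other hand,
$$d(a_i,F^{-1}(a_i))=i\rho_i,\qquad d(a_i,F(a_i))\le\rho_i.$$
Thus (1.1) fails at $(\bar y,\bar y)$ for every $\bar y\in C$. It even fails along $(\bar y,\bar y)+\operatorname{gph}H$. Restricting (1.1) to a conic neighborhood of $\operatorname{gph}H$, in the manner of directional metric regularity [10], therefore does not cover this example.

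The theorems of Aubin and Frankowska [1], of Dontchev, Quincampoix and Zlateva [6] and of Ekeland [8] deduce solvability from first order data, as ours does. Their first order criteria use a uniform bound at all nearby points. Under such a bound it does not matter where an approximate step lands. Theorem 4.3 shows that this matters as soon as a null set of values is exempted. An inner prederivative gives an approximation at all small scales, and this is what makes Step 2 of Proposition 2.4 possible.

Other results without metric regularity rest on fixed point theorems; see Cibulka, Fabian and Kruger [5], Lakzian [13] and Roubal [15]. They need structure such as continuity of a single-valued part, convex or acyclic sets, or nonexpansiveness. Theorem 3.6 needs only a closed graph, but it requires first order information at all nearby points.

The closest results in real analysis are those of Stein [18], Balogh and Csörnyei [2], and Wildrick and Zürcher [19]. The space $L^{m,1}$ comes from Stein's differentiability theorem. In [19], a continuous single-valued map on $\mathbb R^m$ is shown to have an upper gradient in $L^{m,1}$ if its lower pointwise Lipschitz constant belongs to $L^{m,1}$ and is finite off a set of $\sigma$-finite $(m-1)$-dimensional measure. That result allows lower limits and an exceptional set, so it is not contained in ours. To apply it to $F^{-1}$, however, one must already know that the inverse exists and is continuous, and one must control its exact increments. Theorem 3.6 starts from approximate solutions only, and solvability and continuity are among its conclusions.

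We have not obtained a counterpart of the Lorentz condition for infinite-dimensional $Y$. In that setting our results are Proposition 2.4, Corollary 2.5 and Lemma 3.5.
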